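# Stochastic direct-search and trust-region methods: The weakest tail bound condition and exact sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rinaldi, Vicente and Zeffiro proved convergence of stochastic direct-search and trust-region methods with sufficient decrease $\theta\Delta^q$, assuming that the error in the estimated reduction has a tail of order $q/(q-1)$ and that $\theta$ is large. We ask which tail bounds yield their conclusions, and we give a necessary and sufficient answer.

The upper tail determines a critical constant $\theta^*$. Above it the stepsizes vanish, and below it the objective can diverge to $+\infty$, even for $f(x)=\|x\|^q$. For direct search with Gaussian errors, $\theta^*$ is an explicit quantile and can be negative. The lower tail must be of order $1/(q-1)$, one less than previously required.

We also determine how many samples must be averaged. With $r$ finite noise moments, $\Delta^{-a}$ independent samples per iteration suffice if and only if $a>2$ and $a\ge (r+1)/(r-1)$. Finite variance therefore costs $\Delta^{-3}$ rather than $\Delta^{-4}$, and moments beyond the third do not improve the exponent.

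## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),$$
for a locally Lipschitz function that is bounded below and is observed only through noisy values $F(x,\xi)$. Direct-search and trust-region methods handle it by estimating the reduction that a trial step would achieve. They accept the step and enlarge the stepsize when the estimate is large enough. Otherwise they stay in place and shrink the stepsize.

### 1.1 A short review of accuracy conditions

The analyses in [1, 4, 8] ask for function estimates that are accurate to order $\Delta^2$, where $\Delta$ is the stepsize (a general power is allowed in [8]). Under finite variance this takes $O(\Delta^{-4})$ samples.

Rinaldi, Vicente and Zeffiro [16] replaced these requirements with one condition on the error $E$ of the estimated reduction. Conditionally on the past,
$$\mathbb P(|E|\ge \alpha\Delta^q)\le \varepsilon_q\,\alpha^{-q/(q-1)}\qquad(\alpha>0).\tag{1.1}$$
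For $\theta$ large enough, they proved that the stepsizes tend to zero and that limits of unsuccessful iterates with dense directions are Clarke stationary. They left open whether their bound on $\theta$ can be weakened [16, Remark 5.2].

The exponent $q/(q-1)$ is retained in the extrapolation method of [15]. For smooth objectives, later work treats sequential tests [6], non-monotone acceptance with $O(\Delta^{-4})$ samples [7], and common random numbers under a Bernstein condition [9]. Robust alternatives to the sample mean are studied in [12]. These works give sufficient conditions on the estimates. A converse is known for a different ingredient, the quality of random directions in noiseless direct search [10, 11].

### 1.2 The contributions of this manuscript

We allow arbitrary bounds on the two tails of $E/\Delta^q$ and characterize those under which the conclusions of [16] hold, for both methods (Theorem 2.2). This has three consequences.

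- The smallest exponent that can be used in (1.1) is $\max\{1,1/(q-1)\}$.
- The critical value of $\theta$ can be computed. It is small enough to cover the independent-noise experiment of [16, Section 5.1], which lies outside the theory given there.
- The same arguments give the exact sample-size exponents for sample means, with and without common random numbers (Theorem 2.3).

As in the proofs of [16], the guarantee is required for every rule of choosing the steps. Necessity is meant in this sense. For both tails we also give counterexamples whose directions are fixed in advance.

### 1.3 Outline of the manuscript

Section 2 states the results and compares them with [16]. Section 3 proves sufficiency and Section 4 proves necessity. Section 5 lists open questions. The proofs concerning sample sizes and explicit thresholds are in the appendix.

## 2 An exact tail bound condition for function estimation

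Fix $q>1$, $\theta\in\mathbb R$, $\rho\in(0,1]$, and factors $0<\lambda<1<\gamma\le 2-\lambda$. In the notation of [16], $\lambda=1-\tau$ and $\gamma=\bar\tau$. We leave aside the case $\gamma=1$.

**Algorithm 1.** Start from deterministic $X_0=x_0$ and $\Delta_0=\delta_0>0$. For $k=0,1,\dots$:

1. Choose a step $S_k$ whose length $\ell_k=\|S_k\|$ lies in $[\rho\Delta_k,\Delta_k]$.
2. Obtain an estimate $D_k+E_k$ of the reduction $D_k=f(X_k)-f(X_k+S_k)$.
3. If $D_k+E_k\ge\theta\ell_k^q$ (success), set $X_{k+1}=X_k+S_k$ and $\Delta_{k+1}=\gamma\Delta_k$.
4. Otherwise set $X_{k+1}=X_k$ and $\Delta_{k+1}=\lambda\Delta_k$.

For $\rho=1$ this is the direct-search method of [16]. For general $\rho$ it is their trust-region method, whose model gradient and Hessian satisfy $\|B_k\|\le\|G_k\|/(\rho\Delta_k)$. Indeed, such models produce steps as in line 1 by [16, Lemma 4.2], and any such step is produced by $G_k=-S_k$ and $B_k=I$.

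Let $\mathcal F_{k-1}$ be the history up to and including the choice of $S_k$. Let $J_k$ be the indicator of success, and put $\pi_k=\mathbb E[J_k\mid\mathcal F_{k-1}]$.

A point $x^*$ is *densely refined* if there is an infinite set of unsuccessful iterations along which $X_k\to x^*$ and the directions $S_k/\ell_k$ accumulate at every unit vector. We call Algorithm 1 *reliable* for a class of errors if, almost surely,

- $\Delta_k\to0$, and
- every densely refined point is Clarke stationary,

for all $n$, $f$, $x_0$, $\delta_0$, all step rules, and all errors in the class. These are the almost sure conclusions of [16]. As there, the existence of densely refined points is not asserted.

### 2.1 The tail bound condition

Let $Y\le0$ and $Z$ be real random variables with $\mathbb P(Y\ge z)\le U(z):=\mathbb P(Z\ge z)$ for all $z$. They encode the bounds on the lower and upper tails.

**Assumption 2.1.** For all $k$ and all $z\in\mathbb R$, almost surely,
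$$\mathbb P(Y\ge z)\le\mathbb P(E_k\ge z\ell_k^q\mid\mathcal F_{k-1})\le U(z).$$

By taking a regular conditional distribution, we may substitute an $\mathcal F_{k-1}$-measurable variable for $z$.

Define
$$p_*=\frac{1-\lambda^q}{\gamma^q-\lambda^q}\in(0,1),$$
the success probability at which $\Delta_k^q$ is constant in mean. Let $\theta^*$ be the least $\theta$ for which some $\eta\ge0$ satisfies
$$t\,U(z)(\theta-z)+\eta\,(p_*-U(z))\ge0\qquad\text{for all }z\in\mathbb R,\ t\in[\rho^q,1].\tag{2.1}$$
If there is no such $\theta$, put $\theta^*=+\infty$. Otherwise the least value exists: any one $z$ with $U(z)>p_*$ bounds $\theta$ from below and bounds $\eta$ in terms of $\theta$, and (2.1) is a closed condition.

The condition on the lower tail is
$$\mathbb P(Y<-\alpha)=O\big(\alpha^{-1/(q-1)}\big)\qquad(\alpha\to\infty).\tag{2.2}$$

**Theorem 2.2.** Consider the class of errors satisfying Assumption 2.1.

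1. If (2.2) holds and $\theta>\theta^*$, then Algorithm 1 is reliable. The same is true for $\theta=\theta^*$, provided $\mathbb P(Z>\theta^*)>0$.
2. If (2.2) fails, or if $\theta<\theta^*$, then Algorithm 1 is not reliable.

In particular, when $Z$ is unbounded above, Algorithm 1 is reliable **if and only if** $\theta\ge\theta^*$ and (2.2) holds.

### 2.2 Exact sample sizes

Suppose that $\bar F(x,\xi)=F(x,\xi)-f(x)$ has mean zero, and that both function values are estimated by means of $\lceil c\,\ell_k^{-a}\rceil$ fresh samples. For fixed $r>1$ and $M>0$ we consider the two oracles of [16].

- *Independent sampling.* The two points use independent samples, and $\mathbb E|\bar F(x,\xi)|^r\le M$.
- *Common random numbers.* The two points share their samples, and $\mathbb E|\bar F(x,\xi)-\bar F(y,\xi)|^r\le M\|x-y\|^r$.

Call $a>0$ *admissible* if some choice of $q>1$, $\theta$ and $c>0$ makes Algorithm 1 reliable for all oracles of the given type.

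**Theorem 2.3.** With independent sampling, $a$ is admissible if and only if
$$a>2\quad\text{and}\quad a\ge\frac{r+1}{r-1}.$$
With common random numbers, $a$ is admissible if and only if $a\ge1/(r-1)$.

| Oracle | Exponent in [16] | Admissible exponents |
|---|---|---|
| independent, $1<r<2$ | $r^2/(r-1)^2$ | $a\ge(r+1)/(r-1)$ |
| independent, $r=2$ | $4$ | $a\ge3$ |
| independent, $2<r<3$ | $2r/(r-1)$ | $a\ge(r+1)/(r-1)$ |
| independent, $r\ge3$ | $2r/(r-1)$ | $a>2$ |
| common | $2/(r-1)$, for $r\ge2$ | $a\ge1/(r-1)$ |

For $r=2$, the exponent $3$ is attained with $q=3/2$. The lower bounds concern the sample mean, and make no claim about robust estimators such as those of [12].

### 2.3 Comparison with existing conditions

For $\rho=1$, inequality (2.1) says that the points $(U(z),zU(z))$ lie below the line $p\mapsto\eta p_*+(\theta-\eta)p$. This line is nonnegative at $0$ and equals $\theta p_*$ at $p_*$. Hence
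$$\theta^*=\Gamma(p_*)/p_*,\tag{2.3}$$
where $\Gamma$ is the concave envelope of these points and the origin. The same envelope appears in auction theory as the ironed revenue curve, which goes back to Myerson [13].

Let $\mathsf N$ denote the standard normal distribution function.

**Proposition 2.4.** In (a) let $\rho$ be arbitrary, and in (b)–(d) let $\rho=1$.

(a) If $U(z)=\min\{1,\varepsilon/z\}$ for $z>0$, then $\theta^*=\varepsilon\big(1+\frac{1-p_*}{\rho^qp_*}\big)$.

(b) If $U(z)=\min\{1,\varepsilon z^{-s}\}$ for $z>0$, then $\theta^*=(\varepsilon/p_*)^{1/s}$ for $s\ge1$. For $s<1$ one has $\theta^*=\infty$, whatever the value of $\rho$.

(c) If $Z\sim N(0,\sigma^2)$, then $\theta^*=\sigma\,\mathsf N^{-1}(1-p_*)$.

(d) If $Z$ is the positive part of an $N(0,\sigma^2)$ variable, then $\theta^*\le0.231\,\sigma(1-p_*)/p_*$.

With $\varepsilon=\varepsilon_q^{(q-1)/q}$, part (a) gives the two lower bounds on $\theta$ used in [16]. Those bounds are thus the exact thresholds for a tail of order one. Under (1.1) itself, part (b) lowers the direct-search bound by the factor $p_*^{1/q}$.

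**Corollary 2.5.** Under the bound $\mathbb P(|E_k|\ge\alpha\ell_k^q\mid\mathcal F_{k-1})\le\varepsilon\alpha^{-s}$ for all $\alpha>0$, Algorithm 1 is reliable for some $\theta$ if and only if $s\ge\max\{1,1/(q-1)\}$.

*Proof.* Apply Theorem 2.2 with $Z$ as in (b) and $Y=-Z$. In the counterexamples of Section 4, $E_k/\ell_k^q$ is distributed as $Z$ or as $Y$, so they satisfy the two-sided bound. ∎

**Remark 2.6.** The threshold in (c) is negative when $\gamma^q+\lambda^q<2$. For centered Gaussian errors of standard deviation $\sigma\Delta_k^q$, simple decrease ($\theta=0$) is then reliable, whatever $\sigma$ is. The noise rejects enough marginal steps to do the work of a sufficient decrease test.

**Remark 2.7.** Part (d) covers all centered Gaussian errors of standard deviation at most $\sigma\Delta_k^q$. The independent-noise experiment in [16, Section 5.1] specifies Gaussian noise of standard deviation $0.1$, $\lceil0.01\Delta_k^{-2q}\rceil$ samples, $\lambda=0.999$, $\gamma=1.001$ and $q\in\{1.5,2\}$. We may take $\sigma=\sqrt2$, which gives $\theta^*<0.33$. This justifies the tuned value $\theta=0.5$, whereas the theory of [16] requires $\theta>4$ or more.

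## 3 Convergence analysis under the tail bound condition

We use the merit function of [4, 8, 16],
$$\Phi_k=f(X_k)-\inf f+\frac{\eta\,\Delta_k^q}{\gamma^q-\lambda^q}.$$
Each $\Phi_k$ is a bounded random variable. As in [16] and [6, Lemma 3.1], its expected decrease is
$$H_k:=\mathbb E[\Phi_k-\Phi_{k+1}\mid\mathcal F_{k-1}]=\pi_kD_k+\eta(p_*-\pi_k)\Delta_k^q.\tag{3.1}$$

**Theorem 3.1.** Assume the upper bound in Assumption 2.1, and let $\theta$ be as in Theorem 2.2(1). Then there is $\eta>0$ such that $H_k\ge0$ and $\sum_k\mathbb EH_k\le\Phi_0$, and $\Delta_k\to0$ almost surely. If $\theta>\theta^*$, then also $\sum_k\mathbb E\Delta_k^q<\infty$.

*Proof.* Let $\eta^*$ satisfy (2.1) at $\theta^*$. Then
$$t\pi(\theta^*-z)+\eta^*(p_*-\pi)\ge0\qquad\text{for all }\pi\in[0,U(z)],$$
since the left side is affine in $\pi$ and nonnegative at both endpoints.

Set $\eta=\eta^*+\rho^q(\theta-\theta^*)$. This is positive if $\theta>\theta^*$. It is also positive if $\mathbb P(Z>\theta^*)>0$, because some $z>\theta^*$ then has $U(z)>0$, which excludes $\eta^*=0$.

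Take $t=(\ell_k/\Delta_k)^q$ and $z=\theta-D_k/\ell_k^q$. Success means $E_k\ge z\ell_k^q$, so $\pi_k\le U(z)$. Therefore
$$\frac{H_k}{\Delta_k^q}=t\pi_k(\theta-z)+\eta(p_*-\pi_k)\ge(\theta-\theta^*)\big(t\pi_k+\rho^q(p_*-\pi_k)\big)\ge\rho^qp_*(\theta-\theta^*).$$
Both summability claims follow by telescoping.

The nonnegative supermartingale $\Phi_k$ has a finite limit almost surely. There are then infinitely many unsuccessful iterations, since otherwise $\Delta_k\to\infty$. At those iterations $\Phi_k-\Phi_{k+1}=\eta p_*\Delta_k^q$, so their stepsizes tend to zero. Every other stepsize is smaller than the stepsize of the next unsuccessful iteration. ∎

The proof in [16] shows that errors of order $\Delta_k$ occur finitely often, using the summability of $\Delta_k^q$. It is enough to exclude them when the step has a true decrease of order $\Delta_k$. Over those iterations $\Delta_k$ itself is summable, in the spirit of [2, Lemma 4.2]. This is what lowers the exponent.

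**Lemma 3.2.** In the setting of Theorem 3.1, suppose that for every $c>0$ there is $C_c$ with
$$\mathbb P(E_k<-c\ell_k\mid\mathcal F_{k-1})\le C_c\,\ell_k\qquad\text{for all }k.\tag{3.2}$$
Then, almost surely, $\limsup D_k/\ell_k\le0$ along the unsuccessful iterations.

*Proof.* Fix $c>0$. Choose $\hat\delta>0$ with
$$|\theta|\hat\delta^{q-1}\le c,\qquad C_c\hat\delta\le\tfrac12,\qquad\eta\hat\delta^{q-1}\le\tfrac12c\rho.$$
Let $A_k=\{D_k\ge2c\ell_k,\ \Delta_k\le\hat\delta\}\in\mathcal F_{k-1}$. On $A_k$, a rejection forces $E_k<-c\ell_k$, so $1-\pi_k\le C_c\ell_k\le1/2$. By (3.1), on $A_k$,
$$H_k\ge c\ell_k-\eta\Delta_k^q\ge\tfrac12c\ell_k.$$
Consequently
$$\sum_k\mathbb P(A_k\cap\{J_k=0\})\le C_c\sum_k\mathbb E[\ell_k\mathbf 1_{A_k}]\le\frac{2C_c}{c}\,\Phi_0<\infty.$$
By the Borel–Cantelli lemma and $\Delta_k\to0$, only finitely many unsuccessful iterations have $D_k\ge2c\ell_k$. Apply this with $c=1,\frac12,\frac13,\dots$ ∎

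**Theorem 3.3.** Under the hypotheses of Lemma 3.2, almost surely every densely refined point is Clarke stationary.

*Proof.* Work on the event where $\Delta_k\to0$ and the conclusion of Lemma 3.2 holds. Let $x^*$ be densely refined and let $d$ be a unit vector. Take unsuccessful iterations with $X_k\to x^*$ and $S_k/\ell_k\to d$. With $L$ a Lipschitz constant near $x^*$,
$$f^\circ(x^*;d)\ge\limsup\frac{f(X_k+\ell_kd)-f(X_k)}{\ell_k}\ge\limsup\Big(-\frac{D_k}{\ell_k}-L\Big\|\frac{S_k}{\ell_k}-d\Big\|\Big)\ge0.\qquad∎$$

Under Assumption 2.1, the probability in (3.2) is at most $\mathbb P(Y<-\alpha)$ evaluated at $\alpha=c\ell_k^{1-q}$. So (2.2) implies (3.2), and Theorem 2.2(1) is proved.

## 4 Necessity of the tail bound condition

### 4.1 The upper tail

One might expect almost sure behavior to depend on the success probability $p_0$ at which $\log\Delta_k$ has no drift, as it does in [10, 11]. By Jensen's inequality $p_0>p_*$, so a merit function built on $\Delta_k^q$ might seem wasteful. We show that it loses nothing. A run can gain height while its steps are long, and restore a collapsed stepsize by cheap descents while they are short.

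An *action* is a pair $(t,z)\in[\rho^q,1]\times\mathbb R$. A *policy* is a Borel map $\delta\mapsto(t(\delta),z(\delta))$ from stepsizes to actions. Given a policy and independent copies $Z_k$ of $Z$, define a chain by
$$\ell_k=t(\Delta_k)^{1/q}\Delta_k,\qquad J_k=\mathbf 1\{Z_k\ge z(\Delta_k)\},\qquad W_{k+1}=W_k+J_k\,(z(\Delta_k)-\theta)\,\ell_k^q,$$
with $W_0=0$ and $\Delta_k$ updated as in Algorithm 1. This chain describes any run with these step lengths in which
$$E_k=\ell_k^qZ_k,\qquad D_k=(\theta-z(\Delta_k))\,\ell_k^q.\tag{4.1}$$
For such a run, $f(X_k)=f(x_0)+W_k$.

**Lemma 4.1.** Let $\theta<\theta^*$. There is a policy with finitely many values, and with $z(\delta)\ge\theta$ for $\delta>1/\lambda$, such that almost surely
$$W_k\to\infty,\qquad\limsup_k\Delta_k>0,\qquad\Delta_k^q/W_k\to0.$$

*Proof.* **Step 1: a mixture of actions.** Consider the convex hull of the points
$$\big(U(z)-p_*,\ tU(z)(z-\theta)\big)\in\mathbb R^2$$
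over all actions. Suppose it misses the open positive quadrant. By separation there is a nonzero pair $\eta,\zeta\ge0$ with
$$\eta(U(z)-p_*)+\zeta\,tU(z)(z-\theta)\le0\qquad\text{for all actions}.$$
Since $U(z)\to1$ as $z\to-\infty$, we have $\zeta>0$. Dividing by $\zeta$ gives (2.1), contrary to $\theta<\theta^*$. Hence some finitely supported distribution $\nu$ on actions satisfies
$$p:=\mathbb E_\nu U(z)>p_*,\qquad w:=\mathbb E_\nu[tU(z)(z-\theta)]>0.$$

**Step 2: the policy.** Put $\psi(\pi,s)=\pi\gamma^s+(1-\pi)\lambda^s-1$. Since $\psi(p,q)>0$, we can fix $s\in[q/2,q)$ with $\psi(p,s)>0$. Using the limits of $U$ at $\pm\infty$, choose $z_-$ and $z_+\ge\theta$ with
$$U(z_-)\ge p,\qquad\psi(U(z_-),-1)<0,\qquad\psi(U(z_+),2q)<0.\tag{4.2}$$

Let $h(\delta)=\kappa\min\{\delta,1\}^s$, where $\kappa=w\gamma^{-q}/2$. At stepsize $\delta$, the action $(t,z)$ gives $W_k+h(\Delta_k)$ the drift
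$$G(\delta;t,z)=tU(z)(z-\theta)\delta^q+U(z)h(\gamma\delta)+(1-U(z))h(\lambda\delta)-h(\delta).$$
For $\delta\le1/\gamma$, its $\nu$-average is $w\delta^q+\kappa\psi(p,s)\delta^s$. For $\delta>1/\gamma$, its $\nu$-average is at least $w\delta^q-\kappa$. In both cases some action in the support of $\nu$ has
$$G(\delta;t,z)\ge w\delta^q/2.\tag{4.3}$$
For $\delta\le1/\gamma$ we also have
$$G(\delta;1,z_-)\ge\kappa\psi(p,s)\delta^s-|z_--\theta|\delta^q.$$
As $s<q$, there is $\epsilon\in(0,1/\gamma]$ such that $(1,z_-)$ satisfies (4.3) for all $\delta<\epsilon$.

Let $I=[\epsilon,1/\lambda]$. The policy uses $(1,z_-)$ below $I$ and $(1,z_+)$ above $I$. On $I$ it uses the first action, in a fixed ordering of the support of $\nu$, that satisfies (4.3).

**Step 3: recurrence.** By (4.2), $1/\Delta_k$ contracts by a fixed factor in conditional mean below $I$, and $\Delta_k^{2q}$ does so above $I$. Each stay on either side is therefore almost surely finite. The chain cannot jump over $I$. Thus
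$$N_k:=\#\{j<k:\Delta_j\in I\}\to\infty,$$
and $\limsup\Delta_k\ge\epsilon$.

By the maximal inequality for nonnegative supermartingales, the largest value of $\Delta_k^q$ between the $i$-th visit to $I$ and the next exceeds $i^{2/3}$ with probability at most $(\gamma/\lambda)^{2q}i^{-4/3}$. The Borel–Cantelli lemma gives $\Delta_k^q=O(N_k^{2/3})$ almost surely.

**Step 4: growth.** Obtain $\Psi_k$ from $W_k+h(\Delta_k)$ by deleting the increments made from stepsizes above $I$. These increments are nonnegative, because $h$ does not change in them and $z_+\ge\theta$. So $W_k\ge\Psi_k-\kappa$.

Write the Doob decomposition $\Psi_k=\Psi_0+M_k+A_k$, with $M$ a martingale. By (4.3),
$$A_k\ge\frac w2\sum_{j<k}\Delta_j^q\,\mathbf 1\{\Delta_j\le1/\lambda\}\ge\frac w2\,\epsilon^qN_k.$$
The $j$-th increment of $\Psi$ is at most $C\Delta_j^s\,\mathbf 1\{\Delta_j\le1/\lambda\}$ in absolute value. Since $2s\ge q$, this gives $\langle M\rangle_k\le C'A_k$. The martingale strong law yields $M_k=o(A_k)$. Hence $\liminf W_k/N_k>0$, and the lemma follows from Step 3. ∎

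**Theorem 4.2.** Let $\theta<\theta^*$, $n\ge2$, $\delta_0>0$ and $\varepsilon>0$, and let $E_k=\ell_k^qZ_k$. One can arrange that
$$\mathbb P\big(f(X_k)\to+\infty\ \text{ and }\ \Delta_k\not\to0\big)\ge1-\varepsilon$$
in each of the following two ways:

(a) with $f(x)=\|x\|^q$, a distant starting point, and $S_k$ a function of $(X_k,\Delta_k)$;

(b) with a coercive $f\in C^\infty$ and a deterministic sequence of directions $S_k/\ell_k$.

*Proof.* Take the policy of Lemma 4.1 and put $C=\max_\delta|z(\delta)-\theta|$. It suffices to realize (4.1) for all $k$ with probability at least $1-\varepsilon$.

(a) Let $u=\|x\|/\ell\ge1$. As $S$ ranges over the sphere of radius $\ell$, which is connected, $(f(x+S)-f(x))/\ell^q$ takes every value in
$$[(u-1)^q-u^q,\ (u+1)^q-u^q].$$
Since $q>1$, this interval contains $[-C,C]$ for all $u\ge u_0$, for some $u_0\ge1$. So we can choose $S_k$ to satisfy (4.1) whenever $f(X_k)\ge u_0^q\Delta_k^q$. By induction, this is possible at every iteration on the event
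$$\sup_k\,(u_0^q\Delta_k^q-W_k)\le f(x_0),$$
where the supremum refers to the chain. The supremum is almost surely finite by Lemma 4.1. The event therefore has probability at least $1-\varepsilon$ when $\|x_0\|$ is large.

(b) A binary word $\mathbf j=(j_0,\dots,j_{k-1})$, read as the outcomes $J_0,\dots,J_{k-1}$, determines lengths $\ell_i(\mathbf j)$ and a value $W(\mathbf j)$ of $W_k$. All these lengths generate a countable subfield of $\mathbb R$. Choose unit vectors $g_0,g_1,\dots$ whose first coordinates lie in $[1/2,1]$ and are linearly independent over this field. Put $x_0=0$ and
$$x(\mathbf j)=\sum_ij_i\,\ell_i(\mathbf j)\,g_i.$$
The trial point after history $\mathbf j$ is $x(\mathbf j1)$. By linear independence, these trial points are distinct and nonzero.

We have $\Delta_{k+1}\le\lambda\Delta_k+\gamma J_k\Delta_k$ and $\Delta_k\not\to0$, so $\sum_kJ_k\ell_k=\infty$ almost surely. Hence
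$$v(\mathbf j):=\min\{W(\mathbf j),\,e_1^\top x(\mathbf j)\}$$
tends to infinity along the random sequence of outcomes. By Egorov's theorem there are real numbers $c_k\to\infty$ such that, with probability at least $1-\varepsilon$,
$$v(J_0,\dots,J_{k-1})\ge c_k\qquad\text{for all }k.\tag{4.4}$$

Call a word of length $k$ *good* if $v(\mathbf j)\ge c_k$. There are finitely many words of each length, and
$$e_1^\top x(\mathbf j1)\ge e_1^\top x(\mathbf j),\qquad W(\mathbf j1)\ge W(\mathbf j)-C\lambda^{-q}.$$
List the origin and the points $x(\mathbf j1)$, for good $\mathbf j$, as $y_0,y_1,\dots$. Let $w_i$ be the associated values, namely $0$ and $W(\mathbf j1)$. Then $\|y_i\|\to\infty$ and $w_i\to\infty$.

Choose smooth functions $0\le\chi_i\le1$ with $\chi_i(y_i)=1$, supported in disjoint balls of radius at most one around the $y_i$. Set
$$f(x)=\sum_i\chi_i(x)w_i+\Big(1-\sum_i\chi_i(x)\Big)\|x\|^2.$$
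This function is smooth and coercive. On the event (4.4), the steps $S_k=\ell_kg_k$ satisfy (4.1) for all $k$. ∎

### 4.2 The lower tail

Let $x_0=0$, and let $f$ be smooth, bounded below, and equal to $e_1^\top x$ on the ball of radius two. No point of the closed unit ball is stationary. We use steps $S_k=\Delta_kg_k$.

A *plan* is a deterministic sequence of unit vectors $g_k$, each labelled as a *test* or an *ascent*, with $g_k=e_1$ at ascents. Its nominal stepsizes start at $\bar\delta_0=\delta_0$. They are multiplied by $\gamma$ after a test and by $\lambda$ after an ascent.

Put $R_k=\Delta_k/\bar\delta_k$ and $\mu=\lambda/\gamma$. A rejected test multiplies $R_k$ by $\mu$, and an accepted ascent multiplies it by $1/\mu$. The other outcomes leave it unchanged.

**Lemma 4.3.** Let $\hat\delta\le1$, and let $\beta:(0,\hat\delta]\to(0,1]$ be nondecreasing with $\limsup_{\delta\downarrow0}\beta(\delta)/\delta=\infty$. Suppose that, whenever $\|X_k\|\le1$ and $\Delta_k\le\hat\delta$, every direction is rejected with conditional probability at least $\beta(\Delta_k)$.

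Then for each $\delta_0$ there is a plan with $\sum_k\bar\delta_k\le2\delta_0/(1-\lambda)$ and the following property. Almost surely on the event $\{\sum_k\Delta_k\le\hat\delta\}$, the iterates converge to a densely refined point that is not stationary.

*Proof.* Let $d_1,d_2,\dots$ be unit vectors accumulating at every unit vector. We build the plan in stages. Stage $j$ starts at a deterministic iteration $k_j$, with $k_1=0$. For $t_j\in(0,\hat\delta]$, put
$$T_j=t_j\mu^{-k_j}/\lambda,\qquad n_j=\lceil j/\beta(t_j)\rceil.$$
By the assumption on $\beta$, we can choose $t_j$ so that $T_j<\bar\delta_{k_j}$ and $n_jT_j\le2^{-j}\delta_0/3$. During stage $j$, perform an ascent if $\bar\delta_k>T_j$, and test $d_j$ otherwise. End the stage after $n_j$ tests.

Each test of stage $j$ has $\bar\delta_k\in(\lambda T_j,T_j]$. Together with the ascents that immediately follow it, it contributes at most $3T_j/(1-\lambda)$ to $\sum\bar\delta_k$. The initial ascents contribute at most $\delta_0/(1-\lambda)$. This proves the bound on the sum.

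Up to and including the first rejected test of stage $j$, we have $R_k\ge\mu^{k_j}$, so these tests have $\Delta_k\ge t_j$. The probability that $\sum_k\Delta_k\le\hat\delta$ and that all tests of stage $j$ are accepted is therefore at most
$$(1-\beta(t_j))^{n_j}\le e^{-j}.$$
By the Borel–Cantelli lemma, almost surely on $\{\sum_k\Delta_k\le\hat\delta\}$, the direction $d_j$ is rejected in stage $j$ for all large $j$. On that event $X_k$ converges to a point of the unit ball. ∎

**Theorem 4.4.** Suppose that (2.2) fails, and let $E_k=\Delta_k^qY_k$ with independent copies $Y_k$ of $Y$. For every $\theta$, every $n$ and all small $\delta_0$, there is a deterministic sequence of directions for which $X_k$ converges almost surely to a densely refined point that is not stationary.

*Proof.* Choose $\hat\delta\le1$ with $|\theta|\hat\delta^{q-1}<1$. Suppose that $\|X_k\|\le1$ and $\Delta_k\le\hat\delta$. Since $D_k\le\Delta_k$, any direction is rejected when $E_k<-2\Delta_k$. So Lemma 4.3 applies with
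$$\beta(\delta)=\mathbb P(Y<-2\delta^{1-q}),$$
because the failure of (2.2) means that $\limsup_{\delta\downarrow0}\beta(\delta)/\delta=\infty$.

In the same region every ascent is rejected, since $D_k+E_k\le-\Delta_k<\theta\Delta_k^q$. If $\delta_0\le(1-\lambda)\hat\delta/2$, induction gives $R_k\le1$ for all $k$, and hence $\sum_k\Delta_k\le\hat\delta$. ∎

The errors in Theorems 4.2 and 4.4 satisfy Assumption 2.1. This proves Theorem 2.2(2).

## 5 Concluding remarks and future work

The two tails of the reduction error have separate roles. Overestimates decide whether the stepsizes vanish, and the usual merit function finds the exact threshold. Underestimates decide whether rejected directions certify stationarity. For that purpose, a step of definite descent may be rejected with probability proportional to its length.

Our thresholds are exact for guarantees that cover all step rules. A particular rule, such as uniform random directions drawn independently of $f$, may tolerate more noise, and we have not determined its thresholds. We have also counted only samples per iteration. The effect of the smaller exponents on total sample complexity remains to be studied.

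## A Appendix

### A.1 Proof of Theorem 2.3

We use three classical results. Let $\bar\zeta_m$ be the mean of $m$ i.i.d. centered variables with $\mathbb E|\zeta|^r\le1$. The von Bahr–Esseen inequality [3] states that
$$\mathbb E|\bar\zeta_m|^r\le2m^{1-r}\qquad(1\le r\le2).\tag{A.1}$$
For $r\ge2$, the Fuk–Nagaev inequality [14] gives constants $C_r,c_r>0$ with
$$\mathbb P(|\bar\zeta_m|\ge u)\le C_rm^{1-r}u^{-r}+2e^{-c_rmu^2}\qquad(u>0).\tag{A.2}$$
By (A.1) and Markov's inequality, (A.2) also holds for $1<r<2$.

Next let $\xi_i$ be i.i.d. and symmetric, with $\mathbb P(|\xi_i|>u)=u^{-\alpha}$ for $u\ge1$, where $\alpha>1$ and $\alpha\ne2$. The big-jump theorem of Heyde and A. V. Nagaev (see [5]) states that, for each $\epsilon>0$,
$$\mathbb P(\xi_1+\dots+\xi_m>u)\sim\tfrac12mu^{-\alpha}\quad\text{as }m\to\infty,\text{ uniformly in }u\ge m^{\max\{1/2,1/\alpha\}+\epsilon}.\tag{A.3}$$

Put $\iota=0$ for independent sampling and $\iota=1$ for common random numbers, and define
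$$b(\alpha)=a(\alpha-1)-(1-\iota)\alpha.$$
In both cases, the claim is that $a$ is admissible exactly when $a>2(1-\iota)$ and $b(r)\ge1$.

**Sufficiency.** Take $m=\lceil\ell_k^{-a}\rceil$ samples, and set
$$r_0=\min\{r,2\},\qquad q=\iota+a(1-1/r_0).$$
The conditions on $a$ give $q>1$. Conditionally on $\mathcal F_{k-1}$, the error $E_k$ is a mean of $m$ i.i.d. centered variables whose $L^r$ norm is at most $2M^{1/r}\ell_k^\iota$.

By (A.1) with exponent $r_0$, we have $\mathbb E[|E_k|\mid\mathcal F_{k-1}]\le\varepsilon\ell_k^q$ for a constant $\varepsilon$. Markov's inequality gives the upper tail bound of Proposition 2.4(a), for which $\theta^*<\infty$. By (A.2), for each $c>0$,
$$\mathbb P(|E_k|\ge c\ell_k\mid\mathcal F_{k-1})\le C\ell_k^{\,b(r)}+2\exp\big(-c'\ell_k^{\,2(1-\iota)-a}\big).$$
This is $O(\ell_k)$ as $\ell_k\to0$, which proves (3.2). Theorems 3.1 and 3.3 give reliability for $\theta>\theta^*$.

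**Necessity.** Fix any $q>1$, $\theta$ and $c>0$. Use the setting of Section 4.2 with $n=1$. For a number $\hat\delta\le1$ chosen below, define
$$T=\inf\Big\{k:\sum_{i\le k}\Delta_i>\hat\delta\Big\}.$$
For $k<T$ we have $|X_k|\le1$ and $\Delta_k\le\hat\delta$.

*Case 1: $a>2(1-\iota)$ and $b(r)<1$.* The function $b$ is continuous, increasing and unbounded. So we can choose $\alpha>r$, $\alpha\ne2$, with $b:=b(\alpha)\in(0,1)$. Take $\xi$ as in (A.3), and let
$$F(x,\xi)=f(x)+\sigma\xi x^\iota,$$
with $\sigma>0$ small enough to satisfy the moment bound.

At stepsize $\delta$ we have $m=\lceil c\delta^{-a}\rceil$. The error is distributed as $\sigma\delta^\iota/m$ times a sum of $(2-\iota)m$ copies of $\xi$. An error of size $\delta$ corresponds to a sum of order $m^{1-(1-\iota)/a}$. This exponent exceeds $1/2$ because $a>2(1-\iota)$, and it exceeds $1/\alpha$ because $b>0$. By (A.3), there is $B>0$ with
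$$\mathbb P(E_k\ge\delta\pm\theta\delta^q\mid\mathcal F_{k-1})=(1+o(1))B\delta^b\qquad(\Delta_k=\delta\to0).$$
So before $T$ an ascent is accepted with probability $(1+o(1))B\delta^b$. By symmetry, every direction is rejected with probability at least $(1+o(1))B\delta^b$.

Accepted ascents could make the stepsize grow, and we must bound their effect. Strict concavity and $\gamma+\lambda\le2$ give $\gamma^b-1<1-\lambda^b$. For small $\kappa>0$ we can therefore choose $A$ with
$$\frac{\mu^{-\kappa}-1}{1-\lambda^b}<A<\frac{1-\mu^\kappa}{\gamma^b-1}.$$
Let $Q_k=R_k^\kappa(1+AB\Delta_k^b)$. For any plan and $k<T$,
$$\frac{\mathbb E[Q_{k+1}-Q_k\mid\mathcal F_{k-1}]}{R_k^\kappa B\Delta_k^b}\le
\begin{cases}\mu^{-\kappa}-1-A(1-\lambda^b)+o(1)&\text{at an ascent},\\ A(\gamma^b-1)-(1-\mu^\kappa)+o(1)&\text{at a test},\end{cases}$$
where $o(1)$ depends only on $\Delta_k$ and tends to zero with it.

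Choose $\hat\delta$ so small that both right sides are negative, that $AB\hat\delta^b\le1$, and that Lemma 4.3 applies with $\beta(\delta)=B\delta^b/2$. Take $\delta_0\le\hat\delta$ and the plan of that lemma. Then $Q_{k\wedge T}$ is a nonnegative supermartingale with $Q_0\le2$.

If $T<\infty$, then $\max_{k\le T}R_k>(1-\lambda)\hat\delta/(2\delta_0)$. The maximal inequality gives
$$\mathbb P(T<\infty)\le2\Big(\frac{2\delta_0}{(1-\lambda)\hat\delta}\Big)^\kappa.$$
By Lemma 4.3, the iterates converge to a nonstationary densely refined point with probability tending to one as $\delta_0\to0$.

*Case 2: $\iota=0$ and $a\le2$.* Use additive Gaussian noise satisfying the moment bound, and let the $g_k$ be independent uniform signs. For $\Delta_k\le1$, the variable $E_k/\Delta_k$ is conditionally centered Gaussian, with variance bounded below by a positive constant. Two facts follow for $k<T$.

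- Each sign is rejected with conditional probability bounded away from zero.
- Averaged over the sign, the success probability is $1/2+O(\Delta_k^{q-1})$, by symmetry and the bound on the density.

Since $\sqrt\gamma+\sqrt\lambda<2$, for small $\hat\delta$ the quantity $\sqrt{\Delta_k}$ contracts in mean by a fixed factor before $T$. Thus
$$\mathbb E\sum_{k\le T}\sqrt{\Delta_k}\le C\sqrt{\delta_0}.$$
On $\{T<\infty\}$ this sum exceeds $\hat\delta^{1/2}$, so $\mathbb P(T<\infty)\le C(\delta_0/\hat\delta)^{1/2}$.

On $\{T=\infty\}$ the iterates converge in the unit ball, and both signs are rejected infinitely often by the conditional Borel–Cantelli lemma. For small $\delta_0$, reliability fails. ∎

### A.2 Proof of Proposition 2.4

(a) The constraints (2.1) with $z<\varepsilon$ follow from those with $z=\varepsilon$. For $z\ge\varepsilon$ put $p=\varepsilon/z$. The constraints become
$$t(p\theta-\varepsilon)+\eta(p_*-p)\ge0\qquad\text{for }p\in(0,1],\ t\in[\rho^q,1].$$
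They are affine in $p$, so they are equivalent to $\eta p_*\ge\varepsilon$ and $\rho^q(\theta-\varepsilon)\ge\eta(1-p_*)$. Minimizing $\theta$ gives the formula.

(b) If $s<1$, then $U(z)(\theta-z)\to-\infty$ as $z\to\infty$, and (2.1) is impossible. If $s\ge1$, the points $(U(z),zU(z))$ lie on or below the graph of the nonnegative concave function $\varepsilon^{1/s}p^{1-1/s}$. They include the point of this graph at $p_*$. Apply (2.3).

(c) The points form the graph of $p\mapsto pU^{-1}(p)$, which tends to $0$ as $p\to0$. Its slope at $p=U(z)$ is $z-U(z)/|U'(z)|$. This increases with $z$, because the Gaussian Mills ratio decreases. The graph is therefore concave, and (2.3) gives $\theta^*=U^{-1}(p_*)$.

(d) Let $K=\sup_{u>0}u(1-\mathsf N(u))/\mathsf N(u)$. The points lie on or below the line $p\mapsto K\sigma(1-p)$, so $\theta^*\le K\sigma(1-p_*)/p_*$.

Comparing the planar Gaussian measures of a square and its inscribed disc gives $(2\mathsf N(u)-1)^2\ge1-e^{-u^2/2}$, that is,
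$$4\mathsf N(u)(1-\mathsf N(u))\le e^{-u^2/2}.$$
Hence $\log(\mathsf N/(1-\mathsf N))$, which vanishes at $0$, has derivative at least $\sqrt{8/\pi}$. It follows that
$$K\le\sup_{u>0}ue^{-u\sqrt{8/\pi}}=e^{-1}\sqrt{\pi/8}<0.231.\qquad∎$$
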